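# Weighted Gaussian Process Control for Non-stationary Nonparametric Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an unknown nonlinear system can change before no learning controller keeps it stable. The dynamics lie in a ball of radius $B$ in the reproducing kernel Hilbert space (RKHS) of a homogeneous Matérn-$\nu$ kernel on $\mathbb R^d$, and move by at most $\varepsilon$ per step. This class covers infinitely wide ReLU networks. We propose WGP-Control, which is built on Gaussian process (GP) regression with exponentially growing weights and a regularizer that grows with them. For every $\nu\ne(d-1)/2$, we determine the critical drift rate up to constant factors. Below that rate, we also determine the logarithm of the smallest achievable peak of the state up to constant factors. For $\nu>1$, our controller attains these rates by adding a multiple of the posterior standard deviation to the input, which keeps the state in a narrow cone. On a static system this makes the peak polynomial in $B$, whereas cancelling the GP interpolant can produce a peak exponential in a power of $B$.

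## 1 Introduction

Controllers are increasingly built on models learned during operation. Stability is then a demanding goal: a prediction error enlarges the state, and a larger state enlarges the next error. Even for a fixed linear system, learning can force a transient that is exponential in the dimension (Chen and Hazan, 2021).

Physical systems also change through wear, load and environment. Adaptive controllers are known to tolerate sufficiently slow change in finitely many parameters (Miller, 2017; Yu et al., 2023), and the limits of this tolerance are a long-standing topic (Meyn and Caines, 1987; Xue et al., 2001). Kernel models and wide networks have infinitely many parameters. To our knowledge, two basic questions are open for them. *How much drift can feedback tolerate, and how large must the state become while the controller learns?*

We answer both by adapting an idea from non-stationary bandits. Deng et al. (2022) give observation $s$ the weight $\eta^{-s}$ and let the regularizer grow at the same rate. By truncating the feature space, they show that the resulting information gain is bounded independently of the horizon. This suits stabilization: the state is governed by a product of predictive standard deviations, which a log-determinant controls, and the bound must hold forever.

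Three obstacles arise. First, we must control the effect of drift on every time interval, without excitation. Second, we need a potential bound that loses no logarithmic factor in infinite dimension. Third, the controller influences its own future inputs, and for smooth kernels this changes the optimal exponent.

**Contributions.** First, we develop a stability analysis for weighted GP regression in closed loop. The drift enters the regression as correlated noise, and all our bounds hold on every interval.

Second, we propose WGP-Control and bound the drift it tolerates and the peak it incurs.

Third, we prove matching lower bounds for all deterministic controllers. With $n=d-1$, the results are as follows, up to constants depending on $d$ and $\nu$.

| Smoothness | Critical drift rate | Logarithm of the minimax peak, below that rate |
|---|---|---|
| $\nu\le1$, $\nu<n/2$ | $B^{-\frac{n-2\nu}{n+2\nu}}$ | $B^{\frac{2n}{n+2\nu}}$ |
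| $1<\nu<n/2$ | $B^{-\frac{n-2\nu}{(2\nu-1)n+2\nu}}$ | $(B\varepsilon^{\nu-1})^{\frac{2n}{n+2\nu}}+\log B$ |
| $\nu>n/2$ | $1$ | $(B\varepsilon^{(\nu-1)_+})^{\frac{2n}{n+2\nu}}+\log B$ |

At the remaining value $\nu=n/2$, our bounds on the critical rate differ by a factor $O(\log B)$.

**Related Work.** Xie and Guo (2000) found the exact limit of feedback for static scalar systems with unknown Lipschitz dynamics. Meyn and Caines (1987) and Xue et al. (2001) study randomly varying linear systems.

For worst-case drift, Miller (2017) and Shahab and Miller (2019) prove tolerance of slow variation through convolution bounds, which the projection algorithm provides. The Lyapunov argument for that algorithm is dimension-free. On our plant without disturbances, it bounds the sum of squared normalized errors over $T$ steps by $4B^2+O(B\varepsilon T)$. It therefore certifies drift of order $1/B$ and a peak $e^{O(B^2)}$, whatever the smoothness. We improve both exponents for every $\nu>0$.

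Controllers based on convex body chasing (Ho et al., 2021; Yu et al., 2023) handle more general actuation, but their guarantees degrade with the number of parameters. Chen et al. (2022) use large probing inputs on fully actuated, misspecified linear systems. The use of control to shape learning goes back to Feldbaum (1960).

For RKHS dynamics, Kakade et al. (2020) and Boffi et al. (2022) treat fixed systems. Iten et al. (2026) bound episodic dynamic regret under drift, and Liu et al. (2026) analyze kernel predictive control of slowly varying systems. Rokhlin and Karapetyants (2026) use discounting and subspace approximation for online kernel regression. We know of no matching bounds on the tolerable drift in this literature.

Our weights come from Russac et al. (2019) and Deng et al. (2022), and the truncation argument from Vakili et al. (2021). The temporal correlation is that of Bogunovic et al. (2016). The innovation identity in Theorem 1 is classical (Kailath et al., 2000); see Moroshko et al. (2015) for related arguments in drifting regression. Our adversary commits to the dynamics one new direction at a time, in the spirit of Chen and Hazan (2021).

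## 2 Problem Statement and Preliminaries

Let $d\ge2$. At time $t=1,2,\dots$, the controller observes $x_t\in\mathbb R^d$ and chooses $u_t\in\mathbb R^d$ as a function of the history. Then
$$x_{t+1}=f_t(x_t)+u_t+z_t,\qquad \|z_t\|\le1,$$
where neither $f_t$ nor the disturbance $z_t$ is known.

**Regularity Assumptions.** Let $k_\nu(a)=\int_{\mathbb R^d} e^{i\langle\omega,a\rangle}\pi(\omega)\,d\omega$ be the Matérn kernel, where $\pi$ is the probability density proportional to $(1+\|\omega\|^2)^{-\nu-d/2}$. Write $\mathbb S$ for the unit sphere and $\hat x=x/\|x\|$. We use the kernel
$$k(x,x')=\|x\|\,\|x'\|\,k_\nu(\hat x-\hat x'),$$
with RKHS $H$ and feature map $\varphi(x)=k(x,\cdot)$. Thus $\varphi(x)=\|x\|\varphi(\hat x)$ and $\|\varphi(x)\|=\|x\|$.

For $f=(f^1,\dots,f^d)\in H^d$, let $\|f\|^2=\sum_i\|f^i\|_H^2$. We view $f$ as a linear map from $H$ to $\mathbb R^d$, so that $f(x)=f\varphi(x)$.

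Some structure at infinity is necessary, since even static Lipschitz classes can be unstabilizable (Xie and Guo, 2000). Homogeneity is the structure of ReLU networks. Bounded departures from it can be absorbed into $z_t$ after rescaling the state.

**Time-varying Budget.** A sequence $(f_t)$ is *admissible* if
$$\|f_t\|\le B,\qquad \|f_{t+1}-f_t\|\le\varepsilon\qquad\text{for all }t.$$
The controller knows $k$, $B$ and $\varepsilon$.

**Minimax Peak.** Let $V(B,\varepsilon)$ be the infimum over controllers of the worst-case value of $\sup_t\|x_t\|$. The worst case is over admissible sequences, disturbances and initial states with $\|x_1\|\le1$. Define
$$n=d-1,\qquad \alpha=\frac{2\nu}{n},\qquad \bar\nu=\max\{\nu,1\},$$
$$\rho=\frac{(1-\alpha)_+}{2\bar\nu-1+\alpha},\qquad D=\big(B\varepsilon^{\bar\nu-1}\big)^{\frac{2}{1+\alpha}},$$
with $0^0=1$. We will show that the critical rate has order $B^{-\rho}$, and that $D$ acts as an effective dimension. Throughout, $c$, $C$, $B_0$ and their numbered versions are positive constants depending only on $d$ and $\nu$.

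## 3 Weighted Gaussian Process Regression

We weight each observation by its location and by its age.

For location, fix $L\ge1$, $M>0$ and a unit vector $e_1$. Let $q=2\lfloor\nu\rfloor+2$ and
$$g(x)=\|x\|\big(1+L\|\hat x-e_1\|\big)^q,\qquad m_t=\max\{M,g(x_t)\},$$
with $g(0)=0$. The normalized data are
$$v_t=\frac{\varphi(x_t)}{m_t},\qquad y_t=\frac{x_{t+1}-u_t}{m_t}=f_tv_t+\frac{z_t}{m_t}.$$
This down-weights directions farther than about $1/L$ from $e_1$. Every $v_t$ belongs to
$$\mathcal V=\big\{a\,\varphi(\theta)(1+L\|\theta-e_1\|)^{-q}:\ a\in[0,1],\ \theta\in\mathbb S\big\}.$$

For age, fix a memory length $p\ge2$ and $\lambda,r>0$. Let $\eta=1-1/p$, $w_s=\eta^{-s}$ and $\lambda_t=\lambda w_t$. Define the $t\times t$ matrices
$$G_t=\lambda_t^{-1}\big[\sqrt{w_sw_{s'}}\,\langle v_s,v_{s'}\rangle\big]_{s,s'\le t},\qquad R_t=\big[p\,\eta^{|s-s'|/2}\langle v_s,v_{s'}\rangle\big]_{s,s'\le t}+rI.$$
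Here $G_t$ is the weighted kernel matrix of Deng et al. (2022), divided by their regularizer. Their model corresponds to $R_t=rI$. The additional term in $R_t$ represents the drift.

Let $Y_t\in\mathbb R^{t\times d}$ have rows $\eta^{(t-s)/2}y_s^\top$, and partition
$$\Sigma_t=G_t+R_t=\begin{pmatrix}\Sigma_t'&\tilde k_t\\ \tilde k_t^\top&\tilde k_{tt}\end{pmatrix},\qquad\text{so that}\qquad \Sigma_t'=\eta G_{t-1}+R_{t-1}.$$
The predictive mean and variance of $y_t$ are
$$\mu_t=\sqrt\eta\,Y_{t-1}^\top(\Sigma_t')^{-1}\tilde k_t,\qquad \sigma_t^2=\tilde k_{tt}-\tilde k_t^\top(\Sigma_t')^{-1}\tilde k_t,\tag{1}$$
with $\mu_1=0$ and $\sigma_1^2=\tilde k_{11}$. They require only kernel evaluations and one linear solve. The Gaussian model serves only to define them; our analysis is deterministic.

> **Algorithm 1: WGP-Control**
>
> **Input:** $k,p,\lambda,r,L,M$ and $\beta>0$. For $t=1,2,\dots$:
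> 1. Observe $x_t$. Compute $m_t$ and, if $t>1$, $y_{t-1}$.
> 2. Compute $\mu_t$ and $\sigma_t$ from (1).
> 3. Apply $u_t=m_t(-\mu_t+\beta\sigma_te_1)$.

With the standardized error $\zeta_t=(y_t-\mu_t)/\sigma_t$, the closed loop becomes
$$x_{t+1}=m_t\sigma_t(\beta e_1+\zeta_t).\tag{2}$$
When $\|\zeta_t\|$ is small relative to $\beta$, the next state points close to $e_1$, however uncertain the prediction was.

The analysis has three steps. **(I)** We bound the standardized errors. **(II)** We bound the product of the $\sigma_t$ and deduce stability. **(III)** We evaluate the resulting information quantities for the Matérn kernel.

## 4 Confidence Bounds

This section carries out step **(I)**. An *interval* is a finite set of consecutive times.

**Theorem 1.** *Let $\bar\varepsilon=\varepsilon+B\sqrt{\lambda/p}+1/(M\sqrt r)$. For every admissible sequence and every interval $\mathcal I$,*
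$$\sum_{t\in\mathcal I}\|\zeta_t\|^2\le\bar\varepsilon^{\,2}\,(|\mathcal I|+p).$$

**Proof Sketch for Theorem 1.** The weighted least-squares cost is at least $\eta$ times its previous value plus $\|\zeta_t\|^2$. The true dynamics explain the data at a cost of at most $p\bar\varepsilon^2$ at all times. Summing over $\mathcal I$ gives the claim. The full proof is in Appendix B.

**Remark 1.** Forgetting makes the additive term independent of where $\mathcal I$ begins. A long quiet period therefore cannot be followed by an arbitrarily large burst of errors.

## 5 Closed-loop Stability

This section carries out step **(II)**. Define the weighted maximum information gain
$$\tilde\gamma=\sup_{t\ge1}\ \sup_{v_1,\dots,v_t\in\mathcal V}\ \tfrac12\log\det(I+r^{-1}G_t).$$
Let $E_0\subset E_1\subset\cdots$ be subspaces of $H$ such that $\dim E_j\le N_j$ and $\operatorname{dist}(v,E_j)^2\le\delta_j$ for all $v\in\mathcal V$. With $\delta_{-1}=1$, set
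$$\Lambda=\sqrt r+\inf_{J\ge0}\Big(\sum_{j=0}^J\sqrt{N_j\delta_{j-1}}+\sqrt{p\,\delta_J}\Big).$$

**Bounding the product of predictive deviations.** Forgetting costs $\tilde\gamma/p$ per step, and the drift model costs $\log\Lambda$ per step.

**Lemma 2.** *For every interval $\mathcal I$,*
$$\sum_{t\in\mathcal I}\log\sigma_t\le|\mathcal I|\big(\log\Lambda+\tilde\gamma/p\big)+\tilde\gamma+p.$$

**State bound of WGP-Control.** Theorem 1 and Lemma 2 together give a stability criterion.

**Theorem 3.** *Suppose that $\beta\Lambda\le e^{-2-\tilde\gamma/p}$ and $2(q+1)L\bar\varepsilon\le\beta$. Then, for every admissible sequence and all $t$,*
$$\|x_t\|\le e^{\tilde\gamma+2p}\max\{M,\ e^{1-t}g(x_1)\}.$$

**Proof Sketch for Theorem 3.** By (2), the scale $m_t$ grows in one step by a factor of at most $\beta\sigma_t\exp(\|\zeta_t\|/\bar\varepsilon)$, unless it is reset to $M$. The two preceding results bound the product of these factors over any interval. See Appendix C.

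**Order analysis.** Let $\varepsilon_B=B^{-\rho}$ if $\alpha\ne1$, and $\varepsilon_B=(\log B)^{-1/\bar\nu}$ if $\alpha=1$.

**Corollary 4.** *If $B\ge B_0$ and $0\le\varepsilon\le c\,\varepsilon_B$, then WGP-Control with the parameters of Appendix C.3 guarantees*
$$\|x_t\|\le e^{C(D+\log B)}\max\{1,\ e^{-t}\|x_1\|\}\qquad\text{for all }t.$$
*In particular, $\log V(B,\varepsilon)\le C(D+\log B)$.*

## 6 Upper Bounds on Maximum Information Gain

This section carries out step **(III)**. Proofs are in Appendix D, and they need no assumption on Mercer eigenfunctions.

**Approximating subspaces.** Outside a subspace of constant dimension, the location weights shrink the features by a factor $L^{-\nu}$.

**Lemma 5.** *For every $L\ge1$, the subspaces of Section 5 can be chosen with*
$$N_j=C_02^{jn},\qquad \delta_j=C_0L^{-2\nu}2^{-2j\nu}\qquad(j\ge0).$$

**Horizon-free bound.** Let $Q(p)$ equal $p^{(1-\alpha)/2}$, $\log_2p$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$.

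**Theorem 6.** *Let $\tau=p/(\lambda r)$. Suppose that*
$$\tau\le L^{2\nu}p^{1+\alpha},\qquad\log(1+\tau)\le p,\qquad\sqrt r\ge\max\{1,L^{-\nu}Q(p)\}.$$
*Then, with the subspaces of Lemma 5, $\tilde\gamma\le C_1p$ and $\Lambda\le C_1\sqrt r$.*

**Remark 2.** Narrowing the cone costs a factor $L$ in Theorem 3 and saves a factor $L^\nu$ in Theorem 6. This explains the change of exponent at $\nu=1$.

## 7 Lower Bounds

The next theorem applies to every deterministic controller, including those that probe or steer.

**Theorem 7.** *Let $B\ge B_0$.*

1. *If $0\le\varepsilon\le B$, then $\log V(B,\varepsilon)\ge c(D+\log B)$.*
2. *If $\varepsilon\ge CB^{-\rho}$, then every controller faces an admissible sequence for which, with $\|x_1\|=1$ and $z_t\equiv0$, we have $\|x_t\|\ge2^{t-1}$ for all $t$.*

**Proof Sketch for Theorem 7.** The adversary combines a small perturbation that changes at every step with a large one that is renewed over $N$ steps. If the controller confines the state to a narrow cone, the first perturbation causes growth. Otherwise, the adversary moves the state to an unexplored direction and uses the second. This works for $N$ up to order $D$, and it can be repeated forever when $N\ge B/\varepsilon$. See Appendix E.

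Corollary 4 and Theorem 7 prove the table in Section 1. For $\alpha<1$, the threshold occurs where the effective dimension $D$ reaches $B/\varepsilon$, the time the dynamics need to change completely.

**Remark 3 (Certainty equivalence).** Take $\varepsilon=0$ and no disturbances. The controller that cancels the minimum-norm interpolant of the past data, which is the noise-free GP mean, can be driven to a peak $\exp(cB^{2/(1+\alpha)})$ for every $\nu$ (Appendix E.3). For $\nu>1$, Corollary 4 gives a peak of at most $B^C$.

**Remark 4 (ReLU networks).** Replacing the norm of $H$ by an equivalent one changes only the constants. Consider bias-free ReLU networks with at least two hidden layers. The eigenvalue of their neural tangent kernel at spherical degree $j$ has order $j^{-d}$, and that of their last-layer kernel has order $j^{-d-2}$ (Bietti and Bach, 2021). These are the cases $\nu=1/2$ and $\nu=3/2$. The critical rates are therefore $\Theta(B^{-(d-2)/d})$ for $d\ge3$ and $\Theta(B^{-(d-4)/(2d+1)})$ for $d\ge5$, respectively.

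## 8 Conclusion

We used weighted GP regression to find the critical drift rate and the minimax transient for homogeneous Matérn dynamics. The logarithmic gap in the critical rate at $\nu=(d-1)/2$ remains open. Other directions include randomized controllers, underactuated plants and budgets that allow rare large jumps.

# Appendix

## A List of Notations

- Norm bound, drift rate and effective dimension: $B$, $\varepsilon$, $D$.
- Memory, discount and regularizer: $p$, $\eta=1-1/p$, $\lambda_t=\lambda\eta^{-t}$.
- Cone parameter, minimum scale and offset: $L$, $M$, $\beta$.
- Weighted kernel matrix and noise covariance: $G_t$, $R_t$, with $\Sigma_t=G_t+R_t$.
- Projection onto $E_j\cap E_{j-1}^\perp$, where $E_{-1}=\{0\}$: $\Pi_j$. It has rank at most $N_j$, and $\|\Pi_jv\|^2\le\delta_{j-1}$ for $v\in\mathcal V$.
- Rank-one element of $H^d$: $(\xi\otimes\psi)v=\langle\psi,v\rangle\xi$, with norm $\|\xi\|\|\psi\|$.

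## B Proof of Confidence Bounds

*Proof of Theorem 1.* Let $\Phi_t=\operatorname{tr}(Y_t^\top\Sigma_t^{-1}Y_t)$ and $\Phi_0=0$. The first $t-1$ rows of $Y_t$ form $\sqrt\eta\,Y_{t-1}$. Block inversion and $\Sigma_t'\preceq\Sigma_{t-1}$ give
$$\Phi_t=\eta\operatorname{tr}\big(Y_{t-1}^\top(\Sigma_t')^{-1}Y_{t-1}\big)+\|\zeta_t\|^2\ \ge\ \eta\Phi_{t-1}+\|\zeta_t\|^2.\tag{3}$$

To bound $\Phi_t$, we use the following fact. Suppose that $h_1,\dots,h_t$ lie in a Hilbert space and their Gram matrix is at most $\Sigma_t$. If $Y$ has rows $(Fh_s)^\top$ for a bounded linear map $F$ into $\mathbb R^d$, then
$$\operatorname{tr}(Y^\top\Sigma_t^{-1}Y)\le\|F\|_{\rm HS}^2.\tag{4}$$
Indeed, the map $Ah=(\langle h_s,h\rangle)_s$ satisfies $AA^*\preceq\Sigma_t$. Hence $A^*\Sigma_t^{-1}A\preceq I$, and $Y=AF^*$.

With $\Delta_i=f_{i+1}-f_i$, row $s$ of $Y_t$ is
$$\eta^{(t-s)/2}f_tv_s\ -\ \eta^{(t-s)/2}\sum_{i=s}^{t-1}\Delta_iv_s\ +\ \eta^{(t-s)/2}z_s/m_s.$$
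We bound the three resulting matrices in the norm $Y\mapsto\operatorname{tr}(Y^\top\Sigma_t^{-1}Y)^{1/2}$.

For the first, take $h_s=\lambda^{-1/2}\eta^{(t-s)/2}v_s$, whose Gram matrix is $G_t$, and $F=\sqrt\lambda f_t$. By (4), its norm is at most $\sqrt\lambda B$.

For the second, take $h_s=(\mathbf 1\{i\ge s\}\eta^{(i-s)/2}v_s)_{i\ge1}\in\ell^2(H)$. Summing a geometric series shows that the Gram matrix is $R_t-rI$. Take $Fh=-\sum_{i<t}\eta^{(t-i)/2}\Delta_ih^{(i)}$, where $h^{(i)}$ is the $i$th component of $h$. Then
$$\|F\|_{\rm HS}^2=\sum_{i<t}\eta^{t-i}\|\Delta_i\|^2\le p\varepsilon^2.$$

For the third, $\Sigma_t\succeq rI$ and $m_s\ge M$ bound the norm by $\sqrt p/(M\sqrt r)$.

The triangle inequality gives $\Phi_t\le p\bar\varepsilon^2$. Summing (3) over $\mathcal I=\{a,\dots,b\}$ yields
$$\sum_{t\in\mathcal I}\|\zeta_t\|^2\le\Phi_b+\frac1p\sum_{t=a}^{b-1}\Phi_t\le\bar\varepsilon^2(p+|\mathcal I|).\qquad\blacksquare$$

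## C Proof of Stability

### C.1 Proof of Lemma 2

The Schur complement $\sigma_t^2$ can only increase if we delete the rows and columns of $\Sigma_t$ that precede $\mathcal I$. The entries of $\Sigma_t$ involve time indices only through their differences. It therefore suffices to treat $\mathcal I=\{1,\dots,T\}$ for an arbitrary sequence in $\mathcal V$.

Let $s_t^2=\det R_t/\det R_{t-1}$ and $\Gamma_t=\log\det(I+R_t^{-1}G_t)$, with empty determinants equal to one. Since $R_t\succeq rI$, we have $0\le\Gamma_t\le2\tilde\gamma$. Applying $\log(1+\eta x)\ge\eta\log(1+x)$ to the nonnegative eigenvalues of $R_{t-1}^{-1}G_{t-1}$ gives
$$\log\sigma_t^2=\log\frac{\det(G_t+R_t)}{\det(\eta G_{t-1}+R_{t-1})}\le\log s_t^2+\Gamma_t-\eta\Gamma_{t-1}.$$
Consequently,
$$\sum_{t\le T}\log\sigma_t\le\sum_{t\le T}\log s_t+\tilde\gamma\,(1+T/p).\tag{5}$$

Fix $J$, and work in the finite-dimensional span of $E_J$ and $v_1,\dots,v_T$. Let $F_1\sim\mathcal N(0,pI)$ and $F_{t+1}=\sqrt\eta F_t+\mathcal N(0,I)$, with independent noises. The variables $\langle v_t,F_t\rangle+\mathcal N(0,r)$ have covariance $R_T$, so $s_t^2$ is their innovation variance. The Kalman recursion reads
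$$s_t^2=\langle v_t,P_tv_t\rangle+r,\qquad b_t=P_tv_t/s_t,\qquad P_{t+1}=\eta(P_t-b_tb_t^\top)+I,$$
with $P_1=pI$.

By induction, $b_tb_t^\top\preceq P_t\preceq pI$. In particular, $P_{t+1}\preceq P_t-b_tb_t^\top+I$. Thus
$$\|b_t\|^2\le p,\qquad\sum_{t\le T}b_tb_t^\top\preceq(T+p)I.$$
The second inequality gives $\sum_t\|\Pi_jb_t\|^2\le N_j(T+p)$. By Cauchy–Schwarz, for $j\le J$,
$$\sum_{t\le T}\langle\Pi_jv_t,b_t\rangle\le(T+p)\sqrt{N_j\delta_{j-1}}.$$
The component of $v_t$ orthogonal to $E_J$ contributes at most $\sqrt{p\delta_J}$ to $\langle v_t,b_t\rangle$. Also,
$$s_t=\langle v_t,b_t\rangle+r/s_t\le\langle v_t,b_t\rangle+\sqrt r.$$
Summing and optimizing over $J$ gives $\sum_{t\le T}s_t\le(T+p)\Lambda$.

Since $\log s\le\log\Lambda+s/\Lambda-1$, we obtain $\sum_{t\le T}\log s_t\le T\log\Lambda+p$. Substituting into (5) completes the proof. $\blacksquare$

### C.2 Proof of Theorem 3

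If $x=\beta e_1+\zeta\ne0$, then $\|x\|\le\beta+\|\zeta\|$ and $\|\hat x-e_1\|\le2\|\zeta\|/\beta$. Using $L\ge1$ and the second hypothesis,
$$g(\beta e_1+\zeta)\le\beta\big(1+2L\|\zeta\|/\beta\big)^{q+1}\le\beta\exp(\|\zeta\|/\bar\varepsilon).$$
This also holds when $x=0$. Since $g$ is positively homogeneous, (2) implies
$$m_{t+1}\le\max\{M,\kappa_tm_t\},\qquad\kappa_t=\beta\sigma_t\exp(\|\zeta_t\|/\bar\varepsilon).$$

Theorem 1 and Cauchy–Schwarz give $\sum_{t\in\mathcal I}\|\zeta_t\|\le\bar\varepsilon(|\mathcal I|+p)$. With Lemma 2 and the first hypothesis,
$$\sum_{t\in\mathcal I}\log\kappa_t\le|\mathcal I|\big(\log(\beta\Lambda)+\tilde\gamma/p+1\big)+\tilde\gamma+2p\le-|\mathcal I|+\tilde\gamma+2p.$$
Unrolling the recursion gives $m_t\le e^{\tilde\gamma+2p}\max\{M,e^{1-t}m_1\}$. Finally, $\|x_t\|\le m_t$ and $m_1=\max\{M,g(x_1)\}$. $\blacksquare$

### C.3 Proof of Corollary 4

Let $c_1=e^{-2-C_1}/(6(q+1)C_1)$, with $C_1$ from Theorem 6. Set $L=1$ if $\nu\le1$. Otherwise, set $L=\min\{c_1/\varepsilon,B^{1/(\nu-1)}\}$, with $c_1/0=\infty$. Put
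$$\tau=(BL/c_1)^2,\qquad p=2+(\tau L^{-2\nu})^{1/(1+\alpha)}+\log(1+\tau).$$
Set $r=Q(p)^2$ if $\nu\le1$, and $r=1$ otherwise. Finally, put
$$\varepsilon_0=\frac{c_1}{L\sqrt r},\qquad\lambda=\frac{p\varepsilon_0^2}{B^2},\qquad M=\frac L{c_1},\qquad\beta=\frac{6(q+1)c_1}{\sqrt r}.$$
Then $p/(\lambda r)=\tau$, the first two conditions of Theorem 6 hold, and $\bar\varepsilon=\varepsilon+2\varepsilon_0$.

*Size of $p$.* The quantity $BL^{1-\nu}$ equals $B$ if $\nu\le1$, and $\max\{B(\varepsilon/c_1)^{\nu-1},1\}$ otherwise. Also, $\log L\le C\log B$. Hence
$$p\le C(D+\log B).\tag{6}$$
Suppose that $\varepsilon\le\varepsilon_B$. For $\alpha<1$, direct calculation gives
$$\frac{2(1-\rho(\bar\nu-1))}{1+\alpha}=1+\rho,\qquad\frac{(1+\rho)(1-\alpha)}{2\bar\nu}=\rho.$$
The first identity shows that $D\le B^{1+\rho}$. For $\alpha\ge1$, the same bound follows from $\varepsilon\le1$. Thus $p\le CB^{1+\rho}$, and in all cases
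$$Q(p)^{1/\bar\nu}\le C_2/\varepsilon_B.\tag{7}$$

*The remaining conditions.* Take $c=\min\{1,c_1/C_2\}$ in the statement.

If $\nu\le1$, then (7) gives $\varepsilon\le c_1/Q(p)=\varepsilon_0$.

If $\nu>1$, then $\varepsilon\le\varepsilon_0$ by the definition of $L$. Moreover, $c_1/\varepsilon\ge C_2/\varepsilon_B$. Since $\rho<1/(\nu-1)$, we also have $B^{1/(\nu-1)}\ge C_2/\varepsilon_B$ for $B\ge B_0$. Hence $L\ge Q(p)^{1/\nu}\ge1$.

In both cases Theorem 6 applies, and
$$\beta\Lambda\le e^{-2-C_1}\le e^{-2-\tilde\gamma/p},\qquad2(q+1)L\bar\varepsilon\le6(q+1)L\varepsilon_0=\beta.$$
The claim now follows from Theorem 3, (6), $\tilde\gamma\le C_1p$, $M=L/c_1$ and $g(x_1)\le(3L)^q\|x_1\|$. $\blacksquare$

## D Proof of Weighted Information Gain

### D.1 Proof of Lemma 5

Let $\ell=\lfloor\nu\rfloor+1$, so that $q=2\ell$. We first show that for every $\theta_0\in\mathbb S$ and $h>0$, there is a subspace $E(\theta_0,h)\subset H$ of dimension at most $C$ such that
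$$\operatorname{dist}\big(\varphi(\theta),E(\theta_0,h)\big)\le Ch^\nu\big(1+\|\theta-\theta_0\|/h\big)^\ell\qquad\text{for all }\theta\in\mathbb S.\tag{8}$$

The map $\varphi(\theta)\mapsto e^{i\langle\cdot,\theta\rangle}$ embeds $H$ isometrically in $L^2(\pi;\mathbb C)$, viewed as a real Hilbert space. Consider the functions
$$\omega\mapsto e^{i\langle\omega,\theta_0\rangle}P(\omega)\mathbf 1\{\|\omega\|\le1/h\},$$
where $P$ is a complex polynomial of degree below $\ell$. Put $a=\|\theta-\theta_0\|$. By Taylor's theorem, the squared distance from $e^{i\langle\cdot,\theta\rangle}$ to this space is at most
$$a^{2\ell}\int_{\|\omega\|\le1/h}\|\omega\|^{2\ell}\pi(\omega)\,d\omega+\int_{\|\omega\|>1/h}\pi(\omega)\,d\omega\le Ch^{2\nu}\big((a/h)^{2\ell}+1\big).$$
Here we used $\pi(\omega)\le C\|\omega\|^{-2\nu-d}$ and $\ell>\nu$. Projecting the space onto the image of $H$ does not increase this distance, which proves (8).

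Now fix $j\ge0$ and write $u(\theta)=1+L\|\theta-e_1\|$. We approximate $u(\theta)^{-q}\varphi(\theta)$ in two ranges.

*Near directions.* For $0\le i<j$, the set $\{2^i\le u<2^{i+1}\}$ lies in a cap of radius $2^{i+1}/L$. It can be covered by $C2^{(j-i)n}$ caps of radius $h_i=4^i2^{-j}/L$. Apply (8) at their centers with $h=h_i$. Since $q\ge2\nu$, the error is at most $C2^{-iq}h_i^\nu\le C(2^{-j}/L)^\nu$.

*Far directions.* If $u(\theta)\ge2^j$, use the single space $E(e_1,h)$ with $h=2^{-j}/L$. Then $1+\|\theta-e_1\|/h\le2^ju(\theta)\le u(\theta)^2$. Since $q=2\ell$, the error is again at most $C(2^{-j}/L)^\nu$.

The sum of all these spaces has dimension at most $C2^{jn}$. Let $E_j$ be the sum of the spaces constructed at levels $0,\dots,j$. These are nested and satisfy the stated bounds for some $C_0\ge1$. $\blacksquare$

### D.2 Proof of Theorem 6

Let $J$ be the least integer with $2^{Jn}\ge p$, so that $2^{Jn}\le2^np$.

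The nonzero eigenvalues of $r^{-1}G_t$ are those of $A=(\lambda r)^{-1}\sum_{s\le t}\eta^{t-s}v_sv_s^\top$. The block $\Pi_jA\Pi_j$ has trace at most $\tau\delta_{j-1}$, and the block on $E_J^\perp$ has trace at most $\tau\delta_J$.

By Fischer's inequality, $\det(I+A)$ is at most the product of the determinants of its diagonal blocks. The AM–GM inequality and the monotonicity of $N\mapsto N\log(1+x/N)$ then give
$$2\tilde\gamma\le\sum_{j=0}^JN_j\log\big(1+\tau\delta_{j-1}/N_j\big)+\tau\delta_J.$$
The term $j=0$ is at most $C_0\log(1+\tau)\le C_0p$. The last term is at most $C_0p^{1+\alpha}2^{-2J\nu}\le C_0p$. For $1\le j\le J$,
$$\tau\delta_{j-1}/N_j\le4^\nu2^{(J-j)(n+2\nu)},$$
so term $j$ is at most $Cp\,2^{-(J-j)n}(1+J-j)$. Summing proves $\tilde\gamma\le C_1p$.

With the same $J$,
$$\Lambda\le\sqrt r+C+CL^{-\nu}\Big(\sum_{j=1}^J2^{jn(1-\alpha)/2}+p^{(1-\alpha)/2}\Big)\le\sqrt r+C+CL^{-\nu}Q(p).$$
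By the condition on $r$, this is at most $C_1\sqrt r$. $\blacksquare$

## E Proof of Lower Bounds

### E.1 Reaching an unexplored direction

**Lemma 8.** *Let $Z\subset H$ be spanned by the features of at most $2N$ nonzero states. Consider the closed ball in $\mathbb R^d$ with center $o$ and radius $\varrho>0$, and put $h=\varrho/\max\{2\|o\|,\varrho\}\in(0,1]$. The ball contains a point $x$ with*
$$\|x\|=\frac{\varrho}{2h},\qquad\operatorname{dist}(\varphi(x),Z)\ge c_2\|x\|\,h^\nu N^{-\alpha/2}.$$

*Proof.* Let $\theta_0=\hat o$, or any unit vector if $o=0$. Let $a=\varrho/(2h)=\max\{\|o\|,\varrho/2\}$. For every $\theta\in\mathbb S$ with $\|\theta-\theta_0\|\le h$,
$$\|a\theta-o\|\le ah+(a-\|o\|)\le\varrho.$$
A cap of radius $s\le1$ has area of order $s^n$. Hence some such $\theta$ is at distance at least $s=chN^{-1/n}\le1$ from all the directions $\theta_i$ of the given states.

The RKHS of $k_\nu$ on $\mathbb R^d$ has squared norm proportional to $\int|\mathcal Fb(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega$, where $\mathcal F$ is the Fourier transform (Wendland, 2005, Theorem 10.12). Fix a smooth function $b$ supported in the open unit ball, with $b(0)=1$. By scaling, $b((\cdot-\theta)/s)$ has norm at most $Cs^{-\nu}$. It equals one at $\theta$ and zero at every $\theta_i$.

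The reproducing property therefore gives
$$1\le Cs^{-\nu}\Big\|\varphi(\theta)-\sum_ia_i\varphi(\theta_i)\Big\|$$
for all real coefficients $a_i$. Taking $x=a\theta$ proves the lemma. $\blacksquare$

### E.2 Proof of Theorem 7

Fix a controller, an integer $N\ge1$ and $\varepsilon\le B$. Take $z_t\equiv0$ and $x_1=e_1$.

*Construction.* Divide time into blocks $\mathcal I_i=\{(i-1)N+1,\dots,iN\}$ for $i\ge1$, and let
$$\chi_i(t)=\big(1-\operatorname{dist}(t,\mathcal I_i)/N\big)_+.$$
For $t\in\mathcal I_i$, define
$$Z_t=\operatorname{span}\{\varphi(x_s):\ s\ge1,\ (i-2)N<s<t\}.$$
Write the component of $\varphi(x_t)$ orthogonal to $Z_t$ as $a_t\psi_t$, with $\|\psi_t\|=1$. Then $a_t\le\|x_t\|$, and our choices will ensure that $a_t>0$. For vectors $\xi_t\in\mathbb R^d$ with $\|\xi_t\|\le1$, set
$$U_i=\sum_{s\in\mathcal I_i}\xi_s\otimes\psi_s,\qquad f_t=\frac\varepsilon4\,\xi_t\otimes\varphi(\hat x_t)+\frac{B}{4\sqrt N}\sum_i\chi_i(t)U_i.\tag{9}$$

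*Causality.* If $s\in\mathcal I_i$, $s>t$ and $\chi_i(t)>0$, then $\varphi(x_t)\in Z_s$, so $\langle\psi_s,\varphi(x_t)\rangle=0$. Thus $f_t(x_t)$ does not depend on any later choice, and
$$x_{t+1}=o_t+\varrho_t\xi_t,\qquad\varrho_t=\tfrac14\big(\varepsilon\|x_t\|+BN^{-1/2}a_t\big).$$
Here $o_t$ includes $u_t$ and is determined before $\xi_t$ is chosen. We can therefore choose the $\xi_t$ one at a time, placing $x_{t+1}$ anywhere in the ball of radius $\varrho_t$ around $o_t$. Since the controller is deterministic, the resulting fixed sequence (9) reproduces this trajectory.

*Growth.* Choose $x_{t+1}$ by Lemma 8 with $Z=Z_{t+1}$. For the corresponding $h\in(0,1]$,
$$\varrho_{t+1}\ge\frac{\varrho_t}{8}\Big(\frac\varepsilon h+c_2h^{\nu-1}BN^{-(1+\alpha)/2}\Big).\tag{10}$$
If $h\le\varepsilon/16$, the bracket is at least $16$. Otherwise, $h^{\nu-1}\ge(\varepsilon/16)^{\bar\nu-1}$, and the bracket is at least $c(D/N)^{(1+\alpha)/2}$. Hence there is $c_3>0$ such that $\varrho_{t+1}\ge2\varrho_t$ whenever
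$$N\le c_3D\qquad\text{or}\qquad\varepsilon\ge16.\tag{11}$$
Since $a_1=\|x_1\|=1$ and $a_t\le\|x_t\|$, we have $\varrho_t\le\varrho_1\|x_t\|$. Under (11), therefore, $\|x_t\|\ge2^{t-1}$.

*Admissibility.* The $\psi_s$ within a block are orthonormal, so $\|U_i\|\le\sqrt N$. We have $\sum_i\chi_i(t)\le2$. From one time to the next, at most two of the $\chi_i$ change, each by $1/N$. Hence
$$\|f_t\|\le\frac\varepsilon4+\frac B2\le B,\qquad\|f_{t+1}-f_t\|\le\frac\varepsilon2+\frac B{2N}.$$
The sequence is thus admissible if $N\ge B/\varepsilon$.

*Part 2.* Decreasing $\varepsilon$ shrinks the admissible class, so we may assume that $\varepsilon=CB^{-\rho}\le B$. Take $N=\lceil B/\varepsilon\rceil\le2B/\varepsilon$. If $\alpha\ge1$, then $\rho=0$, and $C\ge16$ ensures (11). If $\alpha<1$, then
$$\frac{\varepsilon D}{B}=(\varepsilon B^\rho)^{\frac{2\bar\nu-1+\alpha}{1+\alpha}}\ge\frac2{c_3}$$
for large enough $C$, and (11) holds again.

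*Part 1.* Suppose that $N=\lfloor c_3D\rfloor\ge1$. Use only the first block: replace $\sum_i\chi_i(t)U_i$ in (9) by $U_1$, and set $\xi_t=0$ for $t\ge N$. The drift is now at most $\varepsilon/2$, so the sequence is admissible. The growth argument applies up to time $N$ and gives $V(B,\varepsilon)\ge2^{N-1}$.

In addition, one of the two constant sequences $f_t=\pm B\,e_1\otimes\varphi(e_1)$ gives $\|x_2\|\ge B$. Thus
$$\log V(B,\varepsilon)\ge\max\{\log B,\ (c_3D-2)\log2\}\ge c(D+\log B).\qquad\blacksquare$$

### E.3 Proof of Remark 3

Use the single-block construction with $\varepsilon=0$. The minimum-norm interpolant of the data before time $t$ is the true function composed with the projection onto $Z_t$, namely
$$\frac{B}{4\sqrt N}\sum_{s<t}\xi_s\otimes\psi_s.$$
Cancelling it makes $o_t=0$, so $h=1$ in (10). The radius then doubles at each step of the block whenever $N\le cB^{2/(1+\alpha)}$. Taking the largest such $N$ gives $\|x_N\|\ge2^{N-1}$, which is the claimed peak for $B\ge B_0$. $\blacksquare$
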